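# Deconvolution of Univariate Normal Mixtures With Unequal Variances: Rates and a Threshold for Stick-Breaking Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Infinite mixtures of normals with unequal variances are not identifiable, so it is unclear whether posterior inference about their components can succeed. We study univariate data generated from the model itself, under conditions on the base measure that cover the normal/inverse-gamma with at least three degrees of freedom. For almost every draw from a Dirichlet process with precision $\alpha$, the posterior recovers weights, means and variances at the polynomial rate $n^{-1/(2+C\alpha)}$. A lower bound of the same form holds with a smaller constant. For stick-breaking priors with $\mathrm{Beta}(a,b_j)$ fractions and $b_j\asymp j^\kappa$, $0\le\kappa\le1$, there is a threshold at $\kappa=1/2$. Below it, the logarithm of the best attainable error has order $-(\log n)^{1-\kappa}$. Above it, even the exact density determines no weight, mean or variance. Under a proper hyperprior, the smoothing parameters of the Dirichlet model are learned at the optimal rate $(\log n)^{-1/2}$.

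*Keywords:* Dirichlet process; Heat equation; Identifiability; Mixing distribution; Posterior contraction; Smoothing parameters

## 1. INTRODUCTION

Escobar and West (1995), building on Ferguson (1983), made it practical to fit Dirichlet mixtures of normals in which every component has its own variance. They used the fit to estimate a density, and also to infer the components behind it and the parameters that govern smoothing. The second use faces an obstacle that the first does not. Finite normal mixtures are identifiable (Teicher 1963), but general ones are not (Teicher 1960), since every normal density is a mixture of narrower ones. A Dirichlet process has infinitely many atoms, and with the usual base measure they are dense in the half-plane of means and variances. It is therefore not evident that any amount of data can separate them.

Theory for the mixing distribution of an infinite mixture has concentrated on a common variance, where this obstacle is absent. Nguyen (2013) obtained logarithmic Wasserstein rates, and Bariletto, Le, Rinaldo and Ho (2026) allowed the common variance to be unknown. Nguyen, Le, Bariletto and Ho (2026) showed that isolated components can be recovered at rate $\exp(-c\log n/\log\log n)$, and that this order is minimax. Ascolani (2026) obtained nearly parametric rates when the truth is a finite location mixture. For unequal variances, Bruni and Koch (1985) proved uniqueness for certain continuous mixtures, and Le, Bariletto, Rinaldo and Ho (2026) traced failures of identifiability to differential equations satisfied by the kernel. Identifiability in this setting is also the subject of Nguyen and Nguyen (2026). We know of no published result giving posterior recovery of the components in the Escobar–West model.

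We show that the answer depends on how quickly the weights decay. Roughly, components can be recovered when the $j$th weight is much smaller than $e^{-\sqrt j}$, and cannot when it is much larger. Dirichlet weights decay exponentially, and the resulting rate is polynomial, with an exponent governed by $\alpha$. The closest analogue is in complex analysis, where Sibilev (1995) found the decay of coefficients that forces uniqueness of a series $\sum c_j/(z-z_j)$. His theorem suggested the question, but is not used in the proofs.

All our results concern data generated from the model, so that the true mixing distribution is a draw from the prior. They are not minimax statements. Section 2 specifies the model. Section 3 gives upper and lower bounds on the rate of recovery, and Section 4 shows that recovery fails beyond the threshold. Section 5 treats the smoothing parameters, and Section 6 lists what remains open. Proofs are collected in the appendix.

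## 2. NORMAL MIXTURES AND THEIR WEIGHTS

Write $\phi_\theta$ for the normal density with parameter $\theta=(\mu,V)\in\Theta=\Re\times\Re^+$. Given $G=\sum_jw_j\delta_{\theta_j}$, the data $D_n=\{Y_1,\ldots,Y_n\}$ are a sample from $f_G=\sum_jw_j\phi_{\theta_j}$, whose distribution function is $F_G$. The atoms $\theta_j$ are independent draws from a distribution $G_0$ with density $g_0$. The weights are independent of the atoms and have the stick-breaking form (Ishwaran and James 2001)

$$w_j=B_jR_{j-1},\qquad R_j=\prod_{i\le j}(1-B_i),\qquad B_j\sim\mathrm{Beta}(a,b_j)\ \text{independently}.$$

Here $a>0$, and $b_j/j^\kappa$ is bounded away from zero and infinity for some $\kappa\in[0,1]$. The Dirichlet process $D(\alpha G_0)$ has $a=1$, $b_j=\alpha$ and $\kappa=0$ (Sethuraman 1994). The process of Pitman and Yor (1997), with positive discount, has $\kappa=1$.

The variable $-\log(1-B_j)$ has mean of order $j^{-\kappa}$ and variance $O(j^{-2\kappa})$. By Kolmogorov's strong law there are constants $q_-,q_+>0$ such that, almost surely for all large $N$,

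$$q_-N^{1-\kappa}\le-\log R_N\le q_+N^{1-\kappa}\qquad(\kappa<1),\tag{1}$$

while $-\log R_N=O(\log N)$ if $\kappa=1$. For the Dirichlet process any $q_-<1/\alpha<q_+$ will do.

We assume throughout that $g_0$ is continuous and positive, and that for some $C_0,c_0>0$,

$$g_0(\mu,V)\le C_0(1+V)^{-3}\exp\{-c_0\mu^2/(1+V)\}.\tag{2}$$

Escobar and West take $V^{-1}$ gamma with shape $s/2$ and rate $S/2$, and $(\mu|V)\sim N(m,\tau V)$. This satisfies (2) when $s\ge3$; their analysis of galaxy velocities uses $s=4$. By the *hierarchical model* we mean the Dirichlet process with this base measure, fixed $s\ge3$ and $S$, and a proper prior on $\lambda=(\alpha,m,\tau)$.

To compare two discrete distributions component by component, pair finitely many atoms of $G$ one-to-one with atoms of $G'$. A pair costs $|w-w'|+\min(w,w')\|\theta-\theta'\|$, and an unpaired atom of either distribution costs its weight. Let $d(G,G')$ be the infimum of the total cost. It dominates both the bounded Lipschitz distance and the difference between the two largest weights. When $d$ is small, any fixed component of $G$ has a counterpart in $G'$ whose weight, mean and variance differ from its own by $O(d)$.

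## 3. RECOVERING THE COMPONENTS

Let $G$ be the distribution that generated the data and $G'$ a draw from the posterior. "Almost surely" refers to the joint law of the hyperparameters, $G$ and the data.

**Theorem 1.** *If $\kappa<1/2$, the density determines the mixing distribution on a set of prior probability one, and the posterior is consistent. More precisely, there is $c>0$ such that*

$$P\big[d(G,G')\le\exp\{-c(\log n)^{1-\kappa}\}\ \big|\ D_n\big]\to1\qquad a.s.$$

*For the Dirichlet process there is a constant $C$, depending only on $G_0$, such that*

$$P\big[d(G,G')\le n^{-1/(2+C\alpha)}\ \big|\ D_n\big]\to1\qquad a.s.$$

*The last statement also holds in the hierarchical model, with $\alpha$ and $G_0$ at their true values.*

The proof transforms the density into a sum in which the means control the amplitudes of the terms and the variances control their frequencies. In a suitable band, the term of largest amplitude has few competitors of similar frequency, and it can be isolated. In this way a band of length proportional to $N$ resolves $N$ components, and a sample of size $n$ gives access to a band of length proportional to $\log n$. The dispersion of the variances is essential to the argument.

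These rates cannot be improved in form, even for the single number $w_{\max}=\max_jw_j$.

**Theorem 2.** *Let $\kappa<1/2$ and $\epsilon>0$. There is $C'$ such that every sequence of possibly randomized estimates $T_n$ satisfies*

$$\limsup_nP\big[|T_n-w_{\max}|\le\exp\{-C'(\log n)^{1-\kappa}\}\big]\le\epsilon.$$

*For the Dirichlet process there is $c'>0$, depending only on $G_0$ and $\epsilon$, such that*

$$\limsup_nP\big[|T_n-w_{\max}|\le n^{-1/(2+c'\alpha)}\big]\le\epsilon.$$

Thus $\alpha$ enters the exponent of the rate. Recovery is nearly parametric when $\alpha$ is small, and the exponent has order $1/\alpha$ when $\alpha$ is large.

## 4. THE LIMIT OF DECONVOLUTION

When the weights decay more slowly, a change in a large component can be cancelled exactly by changes in the small ones. These changes are so slight that the prior hardly distinguishes the two configurations.

**Theorem 3.** *If $\kappa>1/2$, no weight, mean or variance is determined by the density. That is, for every measurable real function $T$ of the density,*

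$$P\big[T(f_G)\in\{w_j,\mu_j,V_j\}\ \text{for some }j\big]=0.$$

*Consequently every estimate of $G$, and the posterior itself, is inconsistent in the weak topology for almost every $G$.*

Table 1 summarizes the three theorems.

**Table 1.** Recovery of components for data generated from the model

| Prior | Order of $-\log R_N$ | Attainable error |
|---|---|---|
| Dirichlet process | $N/\alpha$ | between $n^{-1/(2+c'\alpha)}$ and $n^{-1/(2+C\alpha)}$ |
| $0<\kappa<1/2$ | $N^{1-\kappa}$ | logarithm of order $-(\log n)^{1-\kappa}$ |
| $1/2<\kappa<1$ | $N^{1-\kappa}$ | no consistent estimate |
| $\kappa=1$ | $\log N$ | no consistent estimate |

## 5. LEARNING THE SMOOTHING PARAMETERS

Escobar and West introduced a sampler for $\alpha$, and found that their data said little about $\alpha$ or $\tau$. The next result quantifies this.

**Theorem 4.** *In the hierarchical model, a posterior draw $\lambda'$ satisfies $\|\lambda'-\lambda\|=O_P\{(\log n)^{-1/2}\}$ under the joint law. This order is optimal. That is, a fixed value of $\lambda$ cannot be distinguished from values at distance $o\{(\log n)^{-1/2}\}$, even if the mean and variance behind every observation are revealed.*

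The information is indeed slight, but it has the same order as in direct observations from $G$.

## 6. FURTHER COMMENTS

The results support reading the larger fitted components of a Dirichlet mixture as estimates, provided the model is believed. They also show that a prior with heavier weights can remove this interpretation altogether. They do not concern the number $k$ of occupied components, whose posterior can be inconsistent at finite mixtures (Miller and Harrison 2013).

We have not settled the boundary case $\kappa=1/2$, or base measures with $s<3$. The constants $c'$ and $C$ do not match, and the value of $C$ given by the proof is far too large for numerical use. An exceptional set of prior probability zero is allowed, so the theorems make no claim about any particular mixture.

## APPENDIX: PROOFS

Constants $C$ and $c$ may change from line to line, and $L=\log N$.

### A.1 Regular mixtures

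For $\theta=(\mu,V)$ put

$$x=(u,v)=\Big(\frac{\mu}{1+V},\frac{V}{1+V}\Big),\qquad\chi(\theta)=(1+V)^{-1/2}\exp\Big\{-\frac{\mu^2}{2(1+V)}\Big\},$$

and $E_x(\omega)=\exp\{(1+i)u\sqrt\omega+iv\omega\}$. Note that $E_{x+x'}=E_xE_{x'}$. With $z=(1+i)\sqrt\omega$, completing the square gives

$$\int e^{zy-y^2/2}\phi_\theta(y)\,dy=\chi(\theta)E_x(\omega).\tag{3}$$

Also put $\mathrm{dist}_N(x,x')=(1+|u|)^{-3/2}(N^{1/4}|u'-u|+N^{3/4}|v'-v|)$.

DEFINITION: Fix $\beta\in(1/2,1]$. For integers $M,N_0$ and $q>0$, the class $\mathcal G(M,q,N_0)$ consists of the distributions, listed with $w_1>w_2>\cdots$, that satisfy the following for every $N\ge N_0$.

(a) $\sum_{j>N}w_j\le\exp(-qN^\beta)$.

(b) $V_j\le N^2$ and $\mu_j^2\le M(1+V_j)L$ for $j\le N$, and $|v_i-v_j|\ge N^{-4}$ for $i<j\le N$.

(c) For every $x\in[-L,L]\times[0,1]$,

$$\sum_{j\le N}\log^+\frac{\sqrt L}{\max\{\mathrm{dist}_N(x,x_j),\,1/N\}}\le ML.$$

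Condition (b) implies $|u_j|\le\sqrt{ML}$.

**Lemma 1.** *Let $\kappa<1/2$ and $\beta=1-\kappa$. There is $M$, depending only on $C_0$ and $c_0$, such that almost surely $G\in\mathcal G(M,q_-,N_0)$ for some $N_0$.*

*Proof.* The weights are almost surely distinct. Ranking them decreases the tail sums and leaves the atoms independent with law $G_0$, so (a) follows from (1).

The change of coordinates has Jacobian $(1+V)^3$. By (2), $x_j$ therefore has density at most $C_0\exp\{-c_0u^2/(1-v)\}$, and $v_j$ has density at most $C(1-v)^{1/2}$. For $M$ large, a union bound shows that (b) fails with probability $O(N^{-2})$.

Fix $x^\circ\in[-L,L]\times[0,1]$, and let $X_j=\log^+\{2\sqrt L/\mathrm{dist}_N(x^\circ,x_j)\}$. For $r\le2\sqrt L$, the set $\{\mathrm{dist}_N(x^\circ,\cdot)\le r\}$ has area $2r^2(1+|u^\circ|)^3/N$ and lies in $|u-u^\circ|\le1$. Its probability is thus at most $Cr^2/N$. Hence $Ee^{X_j}\le1+CL/N$, and $P(\sum_{j\le N}X_j>ML)\le N^{C-M}$.

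Apply this on a grid of mesh $N^{-2}$, which has at most $N^5$ points. If $x^\circ$ is the grid point nearest to $x$, then $\mathrm{dist}_N(x^\circ,x_j)\le2\max\{\mathrm{dist}_N(x,x_j),1/N\}$. So (c) fails with probability $O(N^{-2})$ once $M\ge C+7$. The Borel–Cantelli lemma completes the proof. $\diamondsuit$

### A.2 Isolating a term

The first of two tools handles a bounded number of terms. For $p\in\mathbb C^2$ write $e_p(y)=\exp(p^{(1)}y+p^{(2)}y^2)$.

**Lemma 2.** *For each $k$ there are $c,\Lambda>0$ with the following property. Take at most $k$ pairs $p_j,p_j'$ in the closed unit ball, such that points with different indices are at distance at least $\Delta\in(0,1]$. Then for all complex $c_j,c_j'$,*

$$\sup_{0\le y\le1}\Big|\sum_j\{c_je_{p_j}(y)-c_j'e_{p_j'}(y)\}\Big|\ge c\Delta^\Lambda\sum_j\big(|c_j-c_j'|+|c_j'|\,\|p_j-p_j'\|\big).$$

*Proof.* Write $p_j'=p_j+h_jn_j$, with $\|n_j\|=1$ and $0\le h_j\le2$. The $j$th term equals

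$$\xi_je_{p_j}+\eta_j(e_{p_j+h_jn_j}-e_{p_j})/h_j,\qquad\xi_j=c_j-c_j',\quad\eta_j=-c_j'h_j.$$

This expression is real analytic in all the parameters, including at $h_j=0$. By homogeneity, suppose $\sum(|\xi_j|^2+|\eta_j|^2)=1$. Let $I$ be the squared $L^2[0,1]$ norm of the sum, and $J$ the product of the squared distances between points with different indices.

If $J\ne0$, the sum has the form $\sum P_pe_p$, with distinct $p$ and polynomials $P_p$ not all zero. Such a sum is nonzero: a power of $d/dy-p^{(1)}-2p^{(2)}y$ annihilates the term $P_pe_p$ and acts injectively on each of the others. So $I=0$ implies $J=0$.

Łojasiewicz's inequality states that two real analytic functions so related on a compact semianalytic set satisfy $|I|\ge c|J|^{\Lambda'}$ for some $c,\Lambda'>0$ (Bierstone and Milman 1988, Theorem 6.4). Since $J\ge\Delta^{8k^2}$, the result follows. $\diamondsuit$

The second tool extracts a bounded number of terms from a long sum.

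**Lemma 3.** *Given an integer $M$ and $B>0$, there is $H\ge1$ such that the following holds for large $N$. Let $\zeta_0=0,\zeta_1,\ldots$ be at most $2N$ complex numbers with*

$$\sum_j\log^+\frac{H\sqrt L}{\max(|\zeta_j|,N^{-1/50})}\le2ML.\tag{4}$$

*Let $g_j$ be analytic on $|t|\le N^{1/10}$, with $|g_j|\le N^3\exp\{-(\mathrm{Re}\,\zeta_j)^2\}$ there. Suppose that $|\sum_je^{\zeta_jt}g_j(t)|\le e^{-L^2}$ for $-L\le t\le L$. Then there is a set $I$ of at most $200M$ indices, containing $0$, with $|\zeta_j|\le1$ for $j\in I$ and*

$$\Big|\sum_{j\in I}e^{\zeta_jt}g_j(t)\Big|\le N^{-B}\qquad(-1\le t\le1).$$

*Proof.* Set

$$P=e^{200M},\quad\delta=\frac1{100(200M+1)},\quad Q=\frac{15P(B+6)}\delta,\quad H=\sqrt Q\,e^{300MP},$$

and let $R=\sqrt{QL}$ and $\rho=N^{-1/20}$.

*Step 1: a Cauchy transform is small.* Truncate the Taylor series $\sum g_{jk}t^k$ of $g_j$ at degree $\lceil L^2\rceil$. On $[-L,L]$ the total error in the sum is at most $e^{-L^2}$. We have

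$$t^k=\frac{k!}{2\pi i}\oint_{|\xi|=\rho}e^{\xi t}\xi^{-k-1}\,d\xi,$$

and $|g_{jk}|\,k!\,\rho^{-k}\le2^{-k}\sup|g_j|$ for $k\le\lceil L^2\rceil$. The truncated $j$th term is therefore $\int e^{\xi t}d\sigma_j(\xi)$, where $\sigma_j$ is a complex measure on the circle $|\xi-\zeta_j|=\rho$ with variation at most $2N^3\exp\{-(\mathrm{Re}\,\zeta_j)^2\}$.

Put $\sigma=\sum\sigma_j$. Then $|\int e^{\xi t}d\sigma|$ is at most $2e^{-L^2}$ on $[-L,L]$, and at most $4N^4e^{t^2/4+|t|}$ for all real $t$. Integrating against $e^{zt}$ times the standard normal density gives

$$\Big|\int e^{\xi^2/2+z\xi}\,d\sigma(\xi)\Big|\le e^{-L^2/6}\qquad(z\in\mathbb C,\ |z|\le R).$$

The measure $e^{\xi^2/2}\sigma_j$ has variation at most $4N^3e^{-|\zeta_j|^2/3}$. Let $\nu=e^{\xi^2/2}\sum_{|\zeta_j|\le R}\sigma_j$. Its variation is at most $8N^4$, and bounding the omitted terms gives

$$\Big|\int e^{z\xi}d\nu\Big|\le9N^4e^{-R^2/5}\qquad(|z|\le R/10).$$

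By Cauchy's estimates, $|\int\xi^kd\nu|\le9N^4e^{-R^2/5}(10R)^k$ for $k\le R^2$. For every $k$ the same moment is at most $8N^4(2R)^k$. Expanding $\Psi(z)=\int(z-\xi)^{-1}d\nu(\xi)$ in powers of $1/z$, we obtain

$$|\Psi(z)|\le N^{5-Q/5}\qquad(|z|=20R).\tag{5}$$

*Step 2: a gap.* By (4), at most $200M$ of the $\zeta_j$ have modulus at most $N^{-1/100}$. So there is an interval $(\rho_0,\rho_0N^\delta)\subset[N^{-1/50},N^{-1/100}]$ that contains no $|\zeta_j|$. Let $I=\{j:|\zeta_j|\le\rho_0\}$.

List the other points of modulus at most $R$, in order of increasing modulus, as $z_1,\ldots,z_l$. Put $\gamma_j=L^{-1}\log(21R/|z_j|)$. From (4),

$$\sum_j\gamma_j\le2M,\qquad l\le L/(150P).$$

*Step 3: a barrier.* Let $P_i=\prod_{j\le i}(1+100\gamma_j)$, with $P_0=1$, and let $k_i=100P_{i-1}$. Then $1+\sum_{j\le i}k_j\gamma_j=P_i\le P$. Define

$$U(z)=\log\frac{|z|}{4\rho_0}+\sum_{j\le l}k_j\log|1-z/z_j|.$$

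Let $\Omega$ be the annulus $2\rho_0<|z|<20R$ with the discs $|z-z_j|\le2\rho$ removed. On the closure of $\Omega$ the function $U$ is harmonic, $\Psi$ is analytic, and $|\Psi|\le N^5$. We estimate $U$ on four kinds of circle.

- On $|z|=20R$, the first term is at most $L$ and the $j$th summand is at most $k_j\gamma_jL$. So $U\le PL$.
- On $|z-z_i|=2\rho$, the first term and the summands with $j<i$ total at most $P_{i-1}L$. The $i$th summand is at most $k_i\log(2N^{-3/100})\le-2P_{i-1}L$. The later ones total at most $100Pl\log3\le L$. So $U\le0$.
- On $|z|=2\rho_0$, we have $U=-\log2+o(1)\le0$.
- On the circle $\Gamma=\{|z|=\rho_0N^{\delta/2}\}$, which lies in $\Omega$, we have $U=\delta L/2+O(1)\ge\delta L/3$.

By (5) and the first three estimates, the subharmonic function $\log|\Psi|+QU/(5P)$ is at most $5L$ on the boundary of $\Omega$, and hence inside. The fourth estimate then gives $|\Psi|\le N^{-B-1}$ on $\Gamma$. Finally,

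$$\sum_{j\in I}\int e^{\xi t}d\sigma_j=\frac1{2\pi i}\oint_\Gamma\Psi(z)e^{zt-z^2/2}\,dz,$$

and restoring the truncation error proves the lemma. $\diamondsuit$

### A.3 Stability

Let $G,G'\in\mathcal G(M,q,N_0)$ and $N\ge N_0$. Give the first $N$ atoms of each the coefficients $c=w\chi(\theta)$ and $c'=w'\chi(\theta')$. Pair an atom of $G$ with an atom of $G'$ if $\|x-x'\|\le N^{-5}$. By (b), no atom has two partners.

Call each pair, and each unpaired atom, a *block*. For an unpaired atom set the missing coefficient to zero and $x=x'$. Points in different blocks are then at distance at least $N^{-5}$. For block $j$ define

$$\Phi_j=c_jE_{x_j}-c_j'E_{x_j'},\qquad A_j=|c_j-c_j'|+c_j'\|x_j-x_j'\|.$$

**Lemma 4.** *There is $K=K(M)$ such that, for large $N$,*

$$\max_jA_j\le e^{\sqrt NL}\sup_{0\le\omega\le16KN}\Big|\sum_j\Phi_j(\omega)\Big|.$$

*Proof.* Take $\Lambda$ from Lemma 2 with $k=200M$, and $H$ from Lemma 3 with $B=8\Lambda+6$. Put $K=(8H)^4$ and $T=\sqrt{KN}$. Suppose that the inequality fails.

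*Step 1: the dominant block.* Let $\psi(u)=2u+\sqrt{1+u^2}$, so that $1<\psi'<3$ and $\psi''\ge(1+|u|)^{-3}$. Give the label $0$ to a block maximizing $A_je^{T\psi(u_j)}$. Put

$$r=T\psi'(u_0),\qquad\ell^2=\frac{T}{16(1+|u_0|)^3},\qquad a_j=\ell(u_j-u_0).$$

For large $N$ we have $\ell\ge L^2$ and $\ell/r\le N^{-1/4}$. Maximality and the convexity of $\psi$ give

$$\frac{A_j}{A_0}e^{r(u_j-u_0)}\le\exp\big[-T\{\psi(u_j)-\psi(u_0)-\psi'(u_0)(u_j-u_0)\}\big]\le e^{-\min(a_j^2,\,\ell|a_j|)}.\tag{6}$$

Set $\omega=r^2+2r\ell t$. For real $|t|\le L$ this lies in $[0,16KN]$. Since $|u_j|\le\sqrt{ML}$, we have $A_0|E_{x_0}(\omega)|\ge e^{-10T\sqrt{ML}}\max_jA_j$. By our supposition,

$$\Big|\sum_j\frac{\Phi_j(\omega)}{A_0E_{x_0}(\omega)}\Big|\le\tfrac12e^{-L^2}\qquad(-L\le t\le L).\tag{7}$$

*Step 2: applying Lemma 3.* The $j$th term of (7) equals $e^{\zeta_jt}g_j(t)$, where

$$\zeta_j=\ell\{(1+i)(u_j-u_0)+2ir(v_j-v_0)\},$$

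$$g_j(t)=A_0^{-1}E_{x_j-x_0}(r^2)\,e^{(1+i)(u_j-u_0)(\sqrt\omega-r-\ell t)}\,\{c_j-c_j'E_{x_j'-x_j}(\omega)\}.$$

Note that $\mathrm{Re}\,\zeta_j=a_j$. For complex $|t|\le N^{1/10}$, the last factor of $g_j$ has modulus at most $N^2A_j$, and $|\sqrt\omega-r-\ell t|\le\ell^2|t|^2/r$.

If $|a_j|\le L^2$, the middle exponent is $O(L^2N^{1/5-1/4})$. Then (6) gives $|g_j|\le N^3e^{-a_j^2}$.

If $|a_j|>L^2$, then for real $|t|\le L$ the $j$th term has modulus at most $N^2\exp(-L^2|a_j|+2L|a_j|)$. All such terms can be dropped from (7), at the cost of raising the bound to $e^{-L^2}$.

Moreover,

$$|\zeta_j|\ge\tfrac12\ell\,(|u_j-u_0|+T|v_j-v_0|)\ge H\,\mathrm{dist}_N(x_0,x_j).$$

So condition (c) at $x_0$, applied to both $G$ and $G'$, implies (4). Lemma 3 now gives at most $200M$ blocks, including block $0$, whose terms in (7) sum to at most $N^{-B}$ in modulus on $[-1,1]$.

*Step 3: applying Lemma 2.* Put $\sqrt\omega=r+y/N$ with $0\le y\le1$, which corresponds to $|t|\le1$. For $x-x_0=(\Delta u,\Delta v)$ we have $E_{x-x_0}(\omega)=E_{x-x_0}(r^2)\,e_{p(x)}(y)$, where

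$$p(x)=\big(\{(1+i)\Delta u+2ir\Delta v\}/N,\ \ i\Delta v/N^2\big).$$

The affine map $p$ multiplies distances by a factor between $1/(2N^2)$ and $1$. The selected blocks therefore lie in the unit ball, and are separated by at least $N^{-8}$.

The coefficients of block $0$ are now $\tilde c=c_0/A_0$ and $\tilde c'=c_0'E_{x_0'-x_0}(r^2)/A_0$, where $c_0,c_0'$ denote the original coefficients of that block. With $h=c_0'\|x_0'-x_0\|/A_0$, we have

$$1\le|\tilde c-\tilde c'|+(N^2+1)h,\qquad|\tilde c'|\,\|p(x_0')\|\ge h/(4N^2).$$

Hence $|\tilde c-\tilde c'|+|\tilde c'|\,\|p(x_0')\|\ge N^{-5}$. Lemma 2 gives $N^{-B}\ge cN^{-8\Lambda-5}$, which is false for large $N$. $\diamondsuit$

**Lemma 5.** *Uniformly over $G,G'\in\mathcal G(M,q,N_0)$ with $\sup|F_G-F_{G'}|\le\varepsilon$, as $\varepsilon\to0$,*

$$\log d(G,G')\le-\{1-o(1)\}\,q\,\Big\{\frac{\log(1/\varepsilon)}{9K+q}\Big\}^\beta.$$

*Proof.* Take $N=\lfloor\log(1/\varepsilon)/(9K+q)\rfloor$ and $0\le\omega\le16KN$. Integration by parts gives

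$$\Big|\int e^{zy-y^2/2}\,d(F_G-F_{G'})\Big|\le C\varepsilon(1+\sqrt\omega)e^{\omega/2}\le\varepsilon e^{9KN}\le e^{-qN}.$$

By (3), (a) and (b), the atoms with index above $N$ contribute to this integral at most

$$2\sum_{j>N}\exp\{-q(j-1)^\beta+4\sqrt{KMj\log j}\}=\exp[-\{1-o(1)\}qN^\beta].$$

This is where $\beta>1/2$ is used. By Lemma 4, and again because $\beta>1/2$, every $A_j$ is at most $\exp[-\{1-o(1)\}qN^\beta]$.

In the new coordinates $\theta=(u,v)/(1-v)$ and $\chi=(1-v)^{1/2}\exp[-u^2/\{2(1-v)\}]$. Condition (b) confines the atoms to the convex set on which $u^2/(1-v)\le ML$ and $1-v\ge1/(1+N^2)$. On that set $1/\chi$, its gradient and the derivative of $\theta$ are bounded by $N^C$. So block $j$ costs at most $N^CA_j$ in the definition of $d$. The atoms with index above $N$ cost at most $2\exp(-qN^\beta)$ in total. $\diamondsuit$

**Proof of Theorem 1.** We follow the martingale argument of Doob (1949). Take the union of the classes $\mathcal G(M,q,N_0)$ over integers $M,N_0$ and rational $q$. It is a Borel set of ranked sequences, and has prior probability one by Lemma 1. Any two of its members lie in a common class, so Lemma 5 shows that $G\mapsto F_G$ is injective on it.

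An injective Borel map between standard Borel spaces has a Borel inverse (Kechris 1995, Sec. 15.A). Thus $G$ is almost surely a measurable function of the infinite data sequence. By martingale convergence, almost surely, each of these countably many classes that contains $G$ has posterior probability tending to one.

Let $\hat F_n$ be the empirical distribution function. The pairs $(G,D_n)$ and $(G',D_n)$ have the same law. By the inequality of Dvoretzky, Kiefer and Wolfowitz (Massart 1990), each of $F_G$ and $F_{G'}$ is farther than $n^{-1/2}\log n$ from $\hat F_n$ with probability at most $2\exp\{-2(\log n)^2\}$. These probabilities are summable. So, almost surely, the posterior probability that $\sup|F_G-F_{G'}|\le2n^{-1/2}\log n$ tends to one.

Lemma 5 now gives the first rate. For the Dirichlet process, hierarchical or not, choose a rational $q$ between $1/(2\alpha)$ and $1/\alpha$, and take $M$ from Lemma 1 for the true $G_0$. The rate is $n^{-1/(2+18K/q)+o(1)}$, so $C=36K$ suffices. $\diamondsuit$

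### A.4 Lower bounds

We now return to the stick-breaking order of the atoms.

**Lemma 6.** *Let $c_j$ be a measurable function of $w_1,\ldots,w_{j-1}$, with $|c_1+\cdots+c_j|\le e_j$ for constants $e_j$, and put $e_0=0$. For any constants $r_j\ge0$, the total variation distance between the laws of $(w_j+c_j)$ and $(w_j)$ is at most*

$$P(R_j<r_j\ \text{for some }j\ge0)+C\sum_{j\ge1}j^{a+1}\{(e_j+e_{j-1})/r_{j-1}\}^c.$$

*Here $0/0=0$, and $C,c>0$ depend only on $a$ and $(b_j)$.*

*Proof.* The density of $X=1-B_j$ is at most $Cj^ax^{b_j-1}(1-x)^{a-1}$. For small $\eta$, the density and its derivative are bounded by $Cj^{a+1}\eta^{-3}$ on $[\eta,1-\eta]$, and the mass outside $[3\eta,1-3\eta]$ is at most $Cj^a\eta^c$. Taking $\eta=(|y|+|y'|)^{1/4}$ shows that the laws of $X-y$ and $(1-y')X$ are within $Cj^{a+1}(|y|+|y'|)^c$ in total variation.

Let $s_j=c_1+\cdots+c_j$. Construct a second stick-breaking sequence, with remainders $\tilde R_j$, using at each step a maximal coupling that aims at $\tilde R_j=R_j-s_j$. If this has succeeded through step $j-1$, the next step compares $X-s_j/R_{j-1}$ with $(1-s_{j-1}/R_{j-1})X$. Summing the probabilities of a first failure gives the bound. $\diamondsuit$

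**Proof of Theorem 2.** We may suppose $\epsilon<1$. Choose a compact $\mathcal K$ with $G_0(\mathcal K)\ge1-\epsilon/2$. Let $V_*$ be the largest variance in $\mathcal K$, and $\phi_*$ the $N(0,V_*)$ density. For $\theta\in\mathcal K$, expand $\phi_\theta/\phi_*$ in the orthonormal Hermite basis of $L^2(\phi_*)$. Its coefficients $h_k(\theta)$ satisfy

$$\sum_kh_k(\theta)z^k/\sqrt{k!}=\exp\{z\mu/\sqrt{V_*}+(V/V_*-1)z^2/2\}.$$

Cauchy's estimate on $|z|=\sqrt k$ gives $|h_k(\theta)|\le Ce^{-c_1k}$ on $\mathcal K$, with $c_1>0$ depending only on $\mathcal K$. Also $h_0=1$.

Put $\beta=1-\kappa$ and $c_2=\epsilon c_1/2$. Let $N$ be the least integer with $4q_+N^\beta+c_2N\ge\log n$, and set

$$t=\exp(-2q_+N^\beta),\qquad D=\lfloor\epsilon N/2\rfloor.$$

Consider the vectors $(h_0(\theta_i),\ldots,h_{D-1}(\theta_i))$ for those $i\le N$ with $\theta_i\in\mathcal K$. Call such an index *redundant* if its vector is a combination of the others with coefficients in $[-1,1]$. Choose from these vectors a basis of their span with maximal volume. By Cramer's rule, every index outside this basis is redundant. By exchangeability, a fixed $j\le N$ therefore fails to be redundant with probability at most $\epsilon/2+D/N\le\epsilon$.

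Condition on the atoms and suppose that $j$ is redundant. There are numbers $\gamma_i\in[-1,1]$, $i\le N$, with $\gamma_j=1$ and $\sum\gamma_i=0$, such that $g=\sum\gamma_i\phi_{\theta_i}$ satisfies

$$\int g^2/\phi_*\le CN^2e^{-2c_1D}.$$

Fix an integer $l$ and shift the weights by $lt\gamma$. Apply Lemma 6 with $e_i=lNt$ and $r_i=\exp(-q_+N^\beta)$ for $i<N$, and zeros thereafter. By (1), the law of the weights changes by $o(1)$ in total variation.

Almost surely some atom has variance above $V_*$, so $\phi_*/f_G$ is bounded. When the shifted weights are positive, the squared Hellinger distance between the two laws of $D_n$ is at most

$$nl^2t^2\int g^2/f_G=O(N^2e^{c_2N-2c_1D})=o(1).$$

Hence the joint law of the shifted weights and the original data is within $o(1)$ of the joint law of the original weights and data. The disjoint events $\{|T_n-w_j-lt|<t/2\}$, $l=0,1,\ldots$, therefore have conditional probabilities within $o(1)$ of one another, for each fixed $l$. It follows that

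$$P(|T_n-w_j|<t/2,\ j\text{ redundant})\to0.$$

The index of the largest weight is finite and independent of the atoms. So $\limsup P(|T_n-w_{\max}|<t/2)\le\epsilon$.

Since $N=O(\log n)$, this proves the first assertion. For the Dirichlet process take $q_+=2/\alpha$. Then $t\asymp n^{-1/(2+c_2\alpha/4)}$, and $c'=c_2/5$ suffices. $\diamondsuit$

The last lemma writes any normal density exactly in terms of the small components.

**Lemma 7.** *Let $0<\beta<1/2$ and fix $J$. Almost surely there is a continuous map $\theta\mapsto(k_j(\theta))_{j>J}$ from $\Theta$ into $\ell^2$ such that*

$$\phi_\theta=\sum_{j>J}e^{-j^\beta}k_j(\theta)\,\phi_{\theta_j}\qquad\text{for every }\theta.$$

*Proof.* We first show that almost surely, for every compact rectangle $\mathcal K\subset\Theta$, all smooth real solutions of $\partial_Vh=\frac12\partial_\mu^2h$ on $\Theta$ satisfy

$$\sup_{\mathcal K}|h|\le C_{\mathcal K}\sup_{j>J}e^{-j^\beta}|h(\theta_j)|.\tag{8}$$

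By homogeneity we may assume $|h(\theta_j)|\le e^{j^\beta}$ for $j>J$, and seek a bound independent of $h$. Let $\mathcal K'$ be a compact rectangle containing $\mathcal K$ in its interior. For an integer $p$ write $\delta_p=(\log p)^{-2}$.

*Claim.* Almost surely, for all large $p$, all such $h$ and all $\theta^\circ\in\mathcal K'$: if $|h|\le e^{2p}$ within distance $2\delta_p$ of $\theta^\circ$, then $|h(\theta^\circ)|<e^p$.

The claim implies (8), by the iteration of Domar (1957). Choose $p$ so large that the claim applies and $2\sum_{i\ge0}\delta_{2^ip}$ is less than the distance from $\mathcal K$ to the boundary of $\mathcal K'$. If $|h|\ge e^p$ somewhere in $\mathcal K$, the claim produces successive points of $\mathcal K'$ at which $|h|\ge e^{2^ip}$. This contradicts continuity.

To prove the claim, put $t_*=1/(200p)$. Use local coordinates $\theta=(\mu_c+\delta_px,\,V_c+\delta_p^2t)$, which preserve the equation. Cover $\mathcal K'$ by $O(p^2)$ boxes of the form $Q'=[-\frac14,\frac14]\times[2t_*,3t_*]$. To each attach the box $Q=[-\frac12,\frac12]\times[t_*,2t_*]$.

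If $\theta^\circ\in Q'$, then $|h|\le e^{2p}$ on $[-1,1]\times[0,3t_*]$. Represent $h$ by Brownian motion stopped on leaving $[-1,1]$. On $Q$ the exit probability is at most $2e^{-12p}$, so

$$\Big|h(x,t)-\int_{-1}^1(2\pi t)^{-1/2}e^{-(x-y)^2/(2t)}h(y,0)\,dy\Big|\le1.$$

The kernel is bounded by $e^{Cp}$ when either $x$ or $y$ is allowed to be complex with modulus at most $e$. Truncate its Taylor series at a sufficiently large degree $D=O(p)$. Doing this in $y$ shows that, on $Q$, $h$ is within 2 of a member $g$ of a fixed linear space of dimension $D+1$. Doing it in $x$ shows that each section $h(\cdot,t)$ is within 2 of a polynomial of degree $D$.

The sets $Q\cap\{g>y\}$, with $g$ in that space and $y$ real, form a class of Vapnik–Chervonenkis dimension at most $D'=D+2$. We use the following theorem (Blumer et al. 1989). For such a class, the probability that $n'\ge\max(D',8/\varpi)$ independent points miss some member of probability at least $\varpi$ is at most $2(2en'/D')^{D'}2^{-\varpi n'/2}$.

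Fix $q$ with $2<q<1/\beta$, and apply this to the atoms with $J<j\le N=\lceil p^q\rceil$. A subset of $Q$ with relative area at least $\eta=1/\log p$ has probability at least $\varpi=c\eta\delta_p^3t_*$. Then $\varpi n'\ge cp^{q-1}(\log p)^{-7}$, which far exceeds $D\log N$. So almost surely, for large $p$ and in all boxes, every set in the class with relative area at least $\eta$ contains one of these atoms.

At these atoms $|g|\le e^{N^\beta}+2$. Hence $|h|\le e^{N^\beta}+4$ on $Q$, outside a set of relative area $2\eta$. By Fubini's theorem, for some $t_0\in[t_*,2t_*]$ the same bound holds for $h(\cdot,t_0)$ outside a set of length $2\eta$.

Remez's inequality states that a polynomial of degree $D$, bounded by 1 on a unit interval outside a set of length $2\eta\le1/2$, is bounded by $e^{CD\sqrt\eta}$ on the whole interval (Borwein and Erdélyi 1995, Sec. 5.1). Since $N^\beta=o(p)$, we obtain $|h(\cdot,t_0)|\le e^{o(p)}$ on $[-\frac12,\frac12]$.

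Now represent $h(\theta^\circ)$ by Brownian motion stopped at time level $t_0$ or on leaving $[-\frac12,\frac12]$. The exit probability is at most $2e^{-3p}$, so $|h(\theta^\circ)|\le e^{o(p)}+2e^{-p}<e^p$. This proves the claim, and hence (8).

Finally, take $h(\theta)=\int\varphi\,\phi_\theta$ with $\varphi$ bounded and measurable. By (8), $h(\theta)$ is a bounded linear functional of the sequence $(e^{-j^\beta}h(\theta_j))_{j>J}\in\ell^2$. Let $k(\theta)$ be its Riesz representative in the closure of the space of these sequences. The interior gradient estimate for the heat equation, combined with (8), shows that $k$ is locally Lipschitz. As $\varphi$ is arbitrary, the representation follows. $\diamondsuit$

**Proof of Theorem 3.** Choose $1-\kappa<\beta'<\beta<1/2$. Fix $i$, and let $X$ be one of $w_i,\mu_i,V_i$. Condition on all the atoms except $\theta_i$. Apply Lemma 7 with $J=i$, and write $\gamma_j(\theta)=e^{-j^\beta}k_j(\theta)$. Integrating the representation gives $\sum_j\gamma_j(\theta)=1$.

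For small $t>0$ we increase $X$ by $t$ without changing $f_G$:

- If $X=w_i$, add $t$ to $w_i$, and add $-t\gamma_j(\theta_i)$ to $w_j$ for $j>i$.
- Otherwise, move $\theta_i$ to the point $\theta_i^t$ obtained by adding $t$ to $X$, and add $w_i\{\gamma_j(\theta_i)-\gamma_j(\theta_i^t)\}$ to $w_j$ for $j>i$.

Given $\theta_i$, the partial sums of these shifts are at most $\varepsilon(t)je^{-j^\beta}$ in modulus, where $\varepsilon(t)\to0$ as $t\to0$. Apply Lemma 6 with $r_j=\eta e^{-j^{\beta'}}$, letting $t\to0$ and then $\eta\to0$. By (1), or its counterpart for $\kappa=1$, the law of the weights changes by $o(1)$ in total variation. The same holds for the law of $\theta_i$, by continuity of translation in $L^1$. Therefore

$$P\{T(f_G)=X+t\}\ge P\{T(f_G)=X\}-o(1)\qquad(t\downarrow0).$$

The events on the left are disjoint for different $t$, so $P\{T(f_G)=X\}=0$. A countable union gives the first assertion.

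For an estimate $\hat G_n$, let $T(f)$ be the largest weight in the weak limit of the mean measures $E_f\hat G_n$ when this limit exists, and zero otherwise. Wherever $\hat G_n$ is consistent, $T(f_G)=w_{\max}$, and this event has probability zero. Posterior consistency would make the posterior mean consistent, so it fails as well. $\diamondsuit$

**Proof of Theorem 4.** The triples $(\lambda,G,D_n)$ and $(\lambda',G',D_n)$ have the same law. We may therefore restrict both $\lambda$ and $\lambda'$ to a compact set of prior probability close to one. On this set the constants in (2) are uniform. So by Theorem 1 there is $\gamma>0$ with $d(G,G')\le n^{-\gamma}$, with probability tending to one.

Rank the atoms of both distributions by weight. By Ferguson and Klass (1972), $w_k=J_k/\sum_jJ_j$, where $\alpha\int_{J_k}^\infty y^{-1}e^{-y}dy$ is the $k$th arrival time of a unit Poisson process. It follows that

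$$\alpha\log(1/w_k)=k+O_P(\sqrt k),\tag{9}$$

and that $\alpha\log(w_k/w_{k+1})$ is at least a standard exponential variable. The same statements hold for $G'$.

Take $k=\lfloor c\log n\rfloor$, with $c$ so small that $w_k,w_k'\ge n^{-\gamma/3}$ with probability tending to one. A nearly optimal pairing matches each of the first $k$ atoms of either distribution, with relative weight error and parameter distance at most $n^{-\gamma/2}$. The gap between consecutive weights then forces the two sets of $k$ atoms to be matched with each other, with probability tending to one.

Now (9) gives $\alpha'-\alpha=O_P(k^{-1/2})$. The quantities $|\mu_j|$ and $1/V_j$, $j\le k$, are bounded in probability by a power of $k$. So the averages of $\mu/V$ and of $\mu^2/V$ over the first $k$ atoms agree between $G$ and $G'$ to within $o_P(k^{-1/2})$. For $G$ these averages are within $O_P(k^{-1/2})$ of $ms/S$ and $\tau+m^2s/S$, and likewise for $G'$. This gives the rate for $m$ and $\tau$.

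For optimality, consider a sample of size $n$ from $G$ itself. Its number of distinct values is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$. Given that number, the partition has a law free of $\lambda$, and the distinct values are independent draws from $G_0$ (Korwar and Hollander 1973; Antoniak 1974). The Kullback–Leibler divergence between the laws at $\lambda$ and at a nearby $\lambda_1$ is therefore $O(\|\lambda-\lambda_1\|^2\log n)$. This tends to zero when $\|\lambda-\lambda_1\|=o\{(\log n)^{-1/2}\}$. $\diamondsuit$
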